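# The Price of Sequence Independence in Lifting Minimal Cover Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how closely superadditive lifting can approximate exact lifting of a minimal cover inequality for a 0-1 knapsack. The loss is the largest amount by which a point of the linear relaxation can violate a lifted cover inequality while satisfying the superadditive cuts. For covers of size $r$, the worst-case loss is $\Theta(r)$ if one function is chosen from the cover weights and the capacity alone, and $\Theta(\sqrt r)$ if all superadditive valid lifting functions are used together. Both barriers disappear when the right-hand side of the cover inequality is increased by a suitable constant $t$ before lifting. With all functions, the loss is $\Theta(\sqrt r)$ for $t<1$ and bounded for $t>1$. With one function, it is $\Theta(r)$ for $t<1.691\ldots$ and bounded for $t>1.691\ldots$, the harmonic constant of bin packing. For $t=2$, one explicit cut implies every inequality obtained by up-lifting the cover, to within an additive error of 3.

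## 1 Introduction

This paper studies what is given up when the coefficients of a lifted inequality are read from a superadditive function. Our setting is a minimal cover inequality for a single 0-1 knapsack constraint, with the variables outside the cover initially fixed at zero. Balas [1975] and Balas and Zemel [1978] described the facets obtained by lifting such an inequality. They form a complicated family: even testing the validity of given lifting coefficients is co-NP-complete [Hartvigsen and Zemel 1992].

Wolsey [1977] connected superadditivity with independence of the lifting order. Gu, Nemhauser, and Savelsbergh [2000] made this a general method by replacing the lifting function with a superadditive lower bound, and Atamtürk [2004] extended the method to general mixed integer programs. For covers, Gu, Nemhauser, and Savelsbergh constructed a function that is nondominated and maximal, and they pointed out that it need not be the only one.

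Other functions have since been found by Letchford and Souli [2019] and by Prasad, Vitercik, Balcan, and Sandholm [2025]. The latter paper is the closest to ours. It shows that the original function can give coefficients arbitrarily close to 0 where a piecewise constant function gives $1/2$. That result compares two particular functions. We know of no earlier determination of how close the best superadditive function comes to exact lifting of a cover.

In this paper, we find the order of this loss in terms of the size $r$ of the cover. We distinguish *oblivious* lifting, where one function is chosen from the cover weights and the capacity, from *adaptive* lifting, where every function is available. The cover lifting functions mentioned above are oblivious. We show that every oblivious rule loses $\Omega(r)$ in the worst case. Adaptive lifting loses only $O(\sqrt r)$, even against simultaneous lifting, and this order is best possible. In the example that proves it, all lifting orders give the same facet, and it does not help to add the superadditive cuts of all other minimal covers.

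We also show how to get around these bounds. If the right-hand side of the cover inequality is first weakened by a constant $t$, the worst-case loss is as follows, where $h_\infty=1.691\ldots$.

| | $0\le t<1$ | $1<t<h_\infty$ | $t>h_\infty$ |
|---|---|---|---|
| oblivious | $\Theta(r)$ | $\Theta(r)$ | $O(1)$ |
| adaptive | $\Theta(\sqrt r)$ | $O(1)$ | $O(1)$ |

Thus, in the worst case, a slightly weakened inequality is a much better starting point for superadditive lifting than the cover inequality itself. We do not determine the adaptive loss at $t=1$ or the oblivious loss at $t=h_\infty$, and we do not optimize constants. Nonminimal covers and down-lifting are not considered.

Several tools come from bin packing: the harmonic weights of Lee and Lee [1985], and the grouping idea of Fernandez de la Vega and Lueker [1981] and Karmarkar and Karp [1982]. Our measure of loss is an additive version of the worst-case comparison of Goemans [1995].

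Section 2 defines the loss and states the main theorem. Sections 3 and 4 give the upper bounds for oblivious and adaptive lifting. Section 5 constructs the examples for the lower bounds.

## 2 Lifting

Let
$$P=\Big\{x\in[0,1]^N:\sum_{j\in N}a_jx_j\le b\Big\},\qquad X=P\cap\{0,1\}^N,$$
where $b$ and the $a_j$ are integers with $0<a_j\le b$. For a vector $v$ we write $v(S)=\sum_{j\in S}v_j$, and for a number $z$ we write $z^+=\max\{z,0\}$.

Let $C=\{1,\ldots,r\}$ be a minimal cover with $a_1\ge\cdots\ge a_r$. Put $\mu_h=a_1+\cdots+a_h$, $\mu_0=0$, and $\lambda=\mu_r-b$, so that $0<\lambda\le a_r$. Let $J=N\setminus C$. Inner products such as $\alpha x$ and $au$ are taken over $J$.

The lifting function $f(z)$, $z\in[0,b]$, is $r-1$ minus the largest number of cover items that fit in capacity $b-z$. It is given by
$$f(z)=h\quad\text{if }\mu_h-\lambda<z\le\mu_{h+1}-\lambda,\qquad h=0,\ldots,r-1.$$
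Let $F$ be the piecewise linear function on $[0,b]$ that interpolates $F(0)=0$ and $F(\mu_{h+1}-\lambda)=h$ for $h=0,\ldots,r-1$. Since the weights are sorted, $F$ is convex and nondecreasing. Moreover $f=\lceil F\rceil$, so $F\le f<F+1$.

**Definition.** A vector $\alpha\in R_+^J$ is a *lifting* if
$$x(C)+\alpha x\le r-1\tag{1}$$
is valid for $X$. The *violation* of (1) at $x$ is $x(C)+\alpha x-(r-1)$.

This includes both sequential and simultaneous lifting.

**Proposition 1** *A vector $\alpha\ge0$ is a lifting if and only if $\alpha(S)\le f(a(S))$ for all $S\subseteq J$ with $a(S)\le b$. In that case $x(C)+\alpha x\le2(r-1)$ for all $x\in P$.*

**Proof.** The first claim restates the definition of $f$. A vertex of $P$ has at most one fractional coordinate, so it is bounded above by a point of $X$ plus a unit vector. Both of these satisfy (1). $\square$

**Definition.** Let $t\ge0$. A function $g:[0,b]\to R$ is *$t$-valid* if $g\le f+t$ and $g$ is superadditive, that is, $g(z)+g(z')\le g(z+z')$ whenever $z+z'\le b$. Its *$t$-cut* is
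$$x(C)+\sum_{j\in J}g(a_j)x_j\le r-1+t.\tag{2}$$

Inequality (2) is valid for $X$, because $\sum_{j\in S}g(a_j)\le f(a(S))+t$ whenever $a(S)\le b$. It is the sequence independent lifting of $x(C)\le r-1+t$. The 0-valid functions are the superadditive valid lifting functions of Gu, Nemhauser, and Savelsbergh [2000]. If $x\in P$ satisfies (2), then the violation of (1) at $x$ is at most
$$t+\sum_{j\in J}(\alpha_j-g(a_j))^+x_j.\tag{3}$$

**Definition.** The *adaptive loss* $L^{\rm ad}_t(r)$ is the supremum of the violation over all knapsacks, minimal covers of size $r$, liftings $\alpha$, and points $x\in P$ that satisfy (2) for every $t$-valid $g$. The *oblivious loss* is
$$L^{\rm ob}_t(r)=\sup_{a_1,\ldots,a_r,b}\ \inf_{g}\ \sup_{(a_j)_{j\in J},\,\alpha,\,x}\ \big[x(C)+\alpha x-(r-1)\big],$$
where $g$ is $t$-valid, $\alpha$ is a lifting, and $x\in P$ satisfies (2) for this $g$.

Let $\pi_1=1$ and $\pi_{i+1}=\pi_i(\pi_i+1)$, and put
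$$h_\infty=\sum_{i\ge1}\frac1{\pi_i}=1+\frac12+\frac16+\frac1{42}+\cdots=1.691\ldots.$$

**Theorem 1** *Fix $t\ge0$ and let $r\to\infty$.*

**i** *$L^{\rm ad}_t(r)=\Theta(\sqrt r)$ if $t<1$, and $L^{\rm ad}_t(r)=O(1)$ if $t>1$.*

**ii** *$L^{\rm ob}_t(r)=\Theta(r)$ if $t<h_\infty$, and $L^{\rm ob}_t(r)=O(1)$ if $t>h_\infty$. Moreover, $L^{\rm ob}_2(r)\le3$ for every $r$.*

Proposition 1 gives $L^{\rm ob}_t(r)\le r-1$. The other upper bounds follow from (3) and Theorems 2–5, since a function remains $t$-valid when $t$ increases. The lower bounds are Theorems 6 and 7.

The source of the loss is that a superadditive function must also account for repeated items. Call $u\in Z_+^J$ a *pattern* if $au\le b$.

**Proposition 2** *If $\beta\in R^J$ satisfies $\beta u\le f(au)+t$ for all patterns $u$, then some $t$-valid $g$ has $g(a_j)\ge\beta_j$ for all $j\in J$.*

**Proof.** Take the value function $g(z)=\max\{\beta u:u\in Z_+^J,\ au\le z\}$. It is superadditive, and $g\le f+t$ because $f$ is nondecreasing. $\square$

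## 3 Oblivious lifting

### 3.1 A convex lifting function

For $c>1$, let $z_c$ minimize $(F(z)+c)/z$ over $(0,b]$, and let $\sigma_c$ be the minimum. One can take $z_c$ to be one of the points $\mu_h-\lambda$. Define
$$G_c(z)=\begin{cases}\sigma_cz&\text{if }0\le z\le z_c\\F(z)+c&\text{if }z_c\le z\le b.\end{cases}$$
The line $\sigma_cz$ supports $F+c$ at $z_c$. Hence $G_c$ is convex and $G_c\le F+c$. A convex function that vanishes at 0 is superadditive, so $G_c$ is $c$-valid.

For $z\le z_c$, convexity gives $F(z)\le zF(z_c)/z_c=\sigma_cz-cz/z_c$. Therefore
$$G_c\ge F\ \text{ on }[0,b],\qquad G_c\ge F+1>f\ \text{ on }[z_c/c,b].\tag{4}$$

**Lemma 1** *Let $\alpha$ be a lifting and $Q=\{j\in J:\alpha_j>G_c(a_j)\}$. Then $a_j<z_c/c$ for $j\in Q$. The set $S=\{j\in Q:a_j\le(1-1/c)z_c\}$ satisfies $\sum_{j\in S}(\alpha_j-G_c(a_j))\le1$.*

**Proof.** The first claim follows from (4) and $\alpha_j\le f(a_j)$.

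Suppose $a(S)\ge z_c/c$, and take a minimal $S'\subseteq S$ with $a(S')\ge z_c/c$. Then $a(S')<z_c$, and
$$\alpha(S')>\sigma_ca(S')=G_c(a(S'))>f(a(S')),$$
contrary to Proposition 1. Thus $a(S)<z_c/c$, and $\alpha(S)\le F(a(S))+1\le\sigma_ca(S)+1$ by (4). $\square$

**Theorem 2** *The function $G=G_2$ is 2-valid, and $\sum_{j\in J}(\alpha_j-G(a_j))^+\le1$ for every lifting $\alpha$.*

**Proof.** For $c=2$ we have $S=Q$ in Lemma 1. $\square$

By (3), a point of $P$ that satisfies the single inequality
$$x(C)+\sum_{j\in J}G(a_j)x_j\le r+1$$
violates no inequality (1) by more than 3.

**Example.** Let $a_1=a_2=10$, $a_3=\cdots=a_r=5$, $b=5r+6$, and $a_j=9$ for $j\in J$. Exact lifting gives $x(C)+x(J)\le r-1$. The function of Gu, Nemhauser, and Savelsbergh gives $x(C)+\frac34x(J)\le r-1$. Here $z_2=16$ and $\sigma_2=3/16$, so $G$ gives $x(C)+\frac{27}{16}x(J)\le r+1$.

### 3.2 The harmonic constant

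Next we lower the value of $t$ from 2 to any number above $h_\infty$. We need the following bound from the analysis of Lee and Lee [1985], and include its short proof.

**Lemma 2** *If finitely many positive numbers $s_i$ have sum at most 1, then $\sum_i1/\lfloor1/s_i\rfloor\le h_\infty$.*

**Proof.** Sort the numbers in nonincreasing order and append zeros. Let $n$ be the first index with $s_n\le1/(\pi_n+1)$. Since $1/\pi_i-1/(\pi_i+1)=1/\pi_{i+1}$, induction gives $\sum_{l\ge i}s_l\le1/\pi_i$ for $i\le n$. Hence $\lfloor1/s_i\rfloor=\pi_i$ for $i<n$.

A positive $s_l$ with $l\ge n$ has $1/\lfloor1/s_l\rfloor\le s_l(1+1/(\pi_n+1))$. These terms add up to at most $1/\pi_n+1/\pi_{n+1}$. $\square$

**Theorem 3** *Let $t>h_\infty$, $c=t/h_\infty$, and $q=\lceil c/(c-1)\rceil$. There is a $t$-valid $g$, determined by $a_1,\ldots,a_r$, $b$, and $t$, such that every lifting $\alpha$ satisfies*
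$$\sum_{j\in J}(\alpha_j-g(a_j))^+\le1+q(q-1)/2.$$

**Proof.** Put $g(0)=0$, and for $0<z\le b$ let
$$\beta(z)=\min_{k=1,\ldots,\lfloor b/z\rfloor}\frac{F(kz)+c}{k},\qquad g(z)=\sup\Big\{\sum_i\beta(y_i):y_i>0,\ \sum_iy_i=z\Big\},$$
where the sums are finite. Taking $k=\lfloor z/y_i\rfloor$ and using convexity gives
$$\beta(y_i)\le\frac{y_i}{z}F(z)+\frac{c}{\lfloor z/y_i\rfloor}.$$
By Lemma 2, $g\le F+t$. Since $g$ is superadditive by construction, it is $t$-valid. Also $g\ge\beta\ge G_c$, because $F(kz)+c\ge G_c(kz)\ge kG_c(z)$.

Consider the items with $\alpha_j>\beta(a_j)$. By Lemma 1, those with $a_j\le(1-1/c)z_c$ contribute at most 1 in total. Each remaining item contributes at most $f(a_j)-F(a_j)<1$, so it suffices to count these items.

For a remaining item $j$, let $k_j$ be the smallest minimizer in the definition of $\beta(a_j)$. We have $qa_j>z_c$, and $(F(y)+c)/y=G_c(y)/y$ is nondecreasing for $y\ge z_c$. Hence $k_j\le q$.

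Suppose a set $S$ of $k$ remaining items has $k_j=k$ for all $j\in S$. Then $a(S)$ is the average of the numbers $ka_j\le b$, and
$$\alpha(S)>\frac1k\sum_{j\in S}F(ka_j)+c\ge F(a(S))+1,$$
contrary to Proposition 1. So at most $\sum_{k\le q}(k-1)$ items remain. $\square$

## 4 Adaptive lifting

### 4.1 Replacing patterns by sets

By Propositions 1 and 2, we must pass from inequalities for sets to inequalities for patterns. The next two lemmas do this after a small reduction of the coefficients. The first is a form of the grouping argument from bin packing. In both, $I\subseteq J$ and $H,\varepsilon>0$.

**Lemma 3** *Let $p\in[0,H]^I$ and let $k$ be a positive integer. There is a $d\in R_+^I$ with $d(I)\le kH$ such that, for each $u\in Z_+^I$ with $u(I)\le k$, some $S\subseteq I$ has $a(S)\le au$ and $p(S)\ge(p-d)u$.*

**Proof.** Let $\bar p_j$ be the $k$th largest of the numbers $p_l$ with $l\in I$ and $a_l\le a_j$, or 0 if there are fewer than $k$. Put $d_j=(p_j-\bar p_j)^+$.

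For each $\theta>0$, fewer than $k$ items satisfy $\bar p_j<\theta\le p_j$, since otherwise the heaviest of them would have $\bar p_j\ge\theta$. Integrating over $0<\theta\le H$ gives $d(I)\le kH$.

Regard $u$ as a list of at most $k$ copies of items, and discard those with $\bar p_j=0$. Each other copy of an item $j$ has at least $k$ possible replacements $l$ with $a_l\le a_j$ and $p_l\ge\bar p_j\ge p_j-d_j$. We can therefore choose distinct replacements one at a time. $\square$

**Lemma 4** *Let $p\in[0,\varepsilon]^I$. There is a $d\in R_+^I$ with $d(I)\le H+\varepsilon$ such that, for each $u\in Z_+^I$ with $pu\le H$, some $S\subseteq I$ has $a(S)\le au$ and $p(S)\ge(p-d)u-\varepsilon$.*

**Proof.** If $p(I)<H$, take $d=p$ and $S=\emptyset$. Otherwise sort $I$ by nonincreasing $p_j/a_j$. Let $Q$ be the shortest initial segment with $p(Q)\ge H$, and let $\tau>0$ be its last ratio. Put $d=p$ on $Q$ and $d=0$ elsewhere.

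Given $u$, let $S$ be the longest initial segment of $Q$ with $p(S)\le(p-d)u$. Since $(p-d)u\le H\le p(Q)$, we have $p(S)\ge(p-d)u-\varepsilon$. Finally, $\tau a(S)\le p(S)\le(p-d)u\le\tau\,au$. $\square$

### 4.2 Upper bounds

In both theorems below, we first replace $\alpha_j$ by $\min\{\alpha_j,G(a_j)\}$. The result is a lifting, and by Theorem 2 the coefficients decrease by at most 1 in total. Thus, at an additive cost of 1, we may assume
$$s_j:=G(a_j)-\alpha_j\ge0\quad\text{for all }j\in J.\tag{5}$$

**Theorem 4** *There is an absolute constant $\kappa$ such that, for every lifting $\alpha$, some 0-valid $g$ satisfies*
$$\sum_{j\in J}(\alpha_j-g(a_j))^+x_j\le\kappa\sqrt r\quad\text{for all }x\in P.$$

**Proof.** Assume (5) and let $R=\sqrt r$. By Proposition 2, it suffices to find $e\ge0$ such that $ex=O(R)$ on $P$ and $(\alpha-e)u\le f(au)$ for every pattern $u$.

*1. Construction of $e$.* Let $J_0=\{j\in J:\alpha_j\le1/R\}$, and for $i\ge1$ let
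$$J_i=\{j\in J\setminus J_0:s_j<2,\ R2^{-i}\le\alpha_j<R2^{1-i}\},\qquad\varepsilon_i=2^{-i/4},\qquad k_i=\lceil\varepsilon_i2^i\rceil.$$
Define $d$ on $J_0$ by Lemma 4 with $p=\alpha$, $H=R$, and $\varepsilon=1/R$. Define $d$ on $J_i$ by Lemma 3 with $p=\alpha$, $H=R2^{1-i}$, and $k=k_i$. Then $d(J_0)\le2R$ and $d(J_i)\le4\varepsilon_iR$.

For $i\ge1$, divide $J_i$ into *classes* according to the pair of integers
$$\lfloor\alpha_j/\varepsilon_i\rfloor,\qquad\lfloor\log_{1+\varepsilon_i}(s_j+2^{-i})\rfloor.$$
If $J_i\ne\emptyset$, then $2^i<2R^2$, that is, $1<\sqrt2R\varepsilon_i^2$. So the first integer takes at most $R\varepsilon_i^3+2\le4R\varepsilon_i^2$ values. Since $\log_2(1+\varepsilon_i)\ge\varepsilon_i$, the second takes at most $(i+4)/\varepsilon_i$ values. Hence $J_i$ has at most $4(i+4)\varepsilon_iR$ classes.

Sort each class by weight. Let $\delta_j\ge1$ be the position of $j$ counted from the nearer end of its class. Set
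$$e_j=\frac{5\alpha_j}{R}+d_j+\frac2{\delta_j},$$
omitting any term that has not been defined for $j$.

*2. The bound on $ex$.* If $j\in J_i$ and $\delta_j>2^i$, then $2/\delta_j\le2\alpha_j/R$. In each class of $J_i$, the other terms $2/\delta_j$ add up to at most $4(i+1)$. For $x\in P$, Proposition 1 gives $\alpha x\le2R^2$. Therefore
$$ex\le14R+2R+R\sum_{i\ge1}\big(4+16(i+1)(i+4)\big)2^{-i/4}=O(R).$$

*3. Validity.* Suppose a pattern $u$ has $(\alpha-e)u>f(au)$. Superadditivity of $G$ gives $(\alpha+s)u\le G(au)\le f(au)+2$, and so
$$su+eu<2.\tag{6}$$
In particular $\alpha u<R$, and $u$ is supported on $\bigcup_{i\ge0}J_i$. Some item used by $u$ has $\alpha_j>0$, and hence $f(a_j)\ge1$. Thus $\alpha u>f(au)\ge1$.

Let $u^i$ be the restriction of $u$ to $J_i$. Lemma 4 gives $S_0\subseteq J_0$ with $a(S_0)\le au^0$ and $\alpha(S_0)\ge(\alpha-d)u^0-1/R$. We claim that for each $i\ge1$ some $S_i\subseteq J_i$ satisfies
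$$a(S_i)\le au^i,\qquad\alpha(S_i)\ge(\alpha-d)u^i-4\alpha u^i/R.\tag{7}$$
Given the claim, $S=\bigcup_{i\ge0}S_i$ has $a(S)\le au$. Since $1/R<\alpha u/R$, it also has $\alpha(S)\ge(\alpha-e)u>f(au)\ge f(a(S))$. This contradicts Proposition 1.

*4. Proof of (7).* If $u(J_i)\le k_i$, apply Lemma 3. Otherwise $\alpha u^i\ge k_iR2^{-i}\ge\varepsilon_iR$, and we proceed as follows.

For $j\in J_i$, the first $\delta_j$ items of its class have weight at most $a_j$, and the last $\delta_j$ have weight at least $a_j$. A suitable mixture of the uniform distributions on these two sets is a probability vector $y^j$ with $ay^j=a_j$ and all entries at most $1/\delta_j$.

Every $l$ in the class of $j$ has
$$s_l\le s_j+\varepsilon_i(s_j+2^{-i})\le s_j+\varepsilon_is_j+\alpha_j/R.$$
Convexity of $G$ now gives
$$\alpha y^j=\sum_ly^j_l\,(G(a_l)-s_l)\ge\alpha_j-\varepsilon_is_j-\alpha_j/R.$$

Put $y=\sum_{j\in J_i}u_jy^j$. By (6), $\sum_{j\in J_i}u_j/\delta_j<1$ and $su<2$. Thus
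$$y\in[0,1]^{J_i},\qquad ay=au^i,\qquad\alpha y\ge\alpha u^i-2\varepsilon_i-\alpha u^i/R.$$
On each class, $y$ has the same integer sum as $u$.

Maximize $\alpha v$ over the $v\in[0,1]^{J_i}$ that have these class sums and satisfy $av\le au^i$, and take an optimal vertex. If its fractional coordinates occupy $m$ classes, then there are at least $2m$ of them, because the class sums are integers. There are at most $m+1$ of them, because it is a vertex. So either the vertex is integral, or it has exactly two fractional coordinates, which lie in one class and sum to 1.

In the latter case, round the lighter item up and the other down. This does not increase the weight, and it decreases $\alpha v$ by less than $\varepsilon_i$. In either case we obtain $S_i$ with $a(S_i)\le au^i$ and
$$\alpha(S_i)\ge\alpha u^i-3\varepsilon_i-\alpha u^i/R\ge\alpha u^i-4\alpha u^i/R.\quad\square$$

**Theorem 5** *Let $q$ be a positive integer and $t=1+2/q$. For every lifting $\alpha$, some $t$-valid $g$ satisfies*
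$$\sum_{j\in J}(\alpha_j-g(a_j))^+\le1+q(8q+5).$$

**Proof.** Assume (5), and let $\psi=G-F$. This function is continuous, is concave on $[0,z_2]$, has $\psi(0)=0$, and equals its maximum value 2 on $[z_2,b]$. Hence it is nondecreasing. For $i=0,\ldots,q-1$, choose $w_i<z_2$ with $\psi(w_i)=1+i/q$, and put $\tau_i=F(w_i)/w_i$.

For the items $j\in J$ with $a_j<w_i$, let $p^i_j=(\alpha_j-\tau_ia_j)^+$. By (5),
$$p^i_j\le(\sigma_2-\tau_i)a_j=\psi(w_i)a_j/w_i\le2a_j/w_i.\tag{8}$$
Apply Lemma 3, with $H=2$ and $k=4q$, to those with $p^i_j>1/q$. Apply Lemma 4, with $H=4$ and $\varepsilon=1/q$, to the others. Extend the resulting vector $d^i$ to $J$ by zeros. Then $d^i(J)\le8q+5$. We show that $\beta=\alpha-\sum_id^i$ meets the hypothesis of Proposition 2.

Suppose a pattern $u$ has $\beta u>f(au)+t$. For patterns $v$, let $D(v)=G(av)-\beta v$. Since $G$ is superadditive and $\beta_j\le G(a_j)$, the function $D$ is nonnegative and nondecreasing in $v$. We have $\psi(au)-D(u)>1+2/q$, so $au>w_0$.

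Let $i$ be the largest index with $w_i\le au$, and take a minimal pattern $v\le u$ with $av\ge w_i$. Then
$$\beta v-F(av)=\psi(av)-D(v)\ge\psi(au)-1/q-D(u)>1+1/q.\tag{9}$$
Since $\beta_j<F(a_j)+1$, the pattern $v$ is not a unit vector. By minimality, all its items weigh less than $w_i$, and $av<2w_i$. So $p^iv<4$ by (8).

The two lemmas therefore give a set $S$ with $a(S)\le av$ and $p^i(S)\ge(p^i-d^i)v-1/q$. Remove from $S$ all items with $p^i_j=0$. By (9),
$$\alpha(S)-\tau_ia(S)=p^i(S)\ge\beta v-\tau_i\,av-1/q>F(av)-\tau_i\,av+1.$$
The convex function $F(z)-\tau_iz$ is zero at 0 and nonnegative at $av\ge w_i$. Its value at $a(S)$ is therefore at most its value at $av$. Hence $\alpha(S)>F(a(S))+1$, contrary to Proposition 1. $\square$

## 5 Lower bounds

### 5.1 A family of knapsacks

A loss in the coefficients does not by itself give a lower bound, because the knapsack constraint or another cover might compensate for it. We first give a construction in which this does not happen.

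Let $K,A,\Delta,\lambda$ be positive integers with $A\ge100\Delta$ and $\lambda\le A-2\Delta$, and suppose $n=\lfloor r/2\rfloor\ge K$. Define a minimal cover by
$$a_j=\begin{cases}A&\text{if }1\le j\le K\\A-\Delta&\text{if }K<j\le r-n\\A-2\Delta&\text{if }r-n<j\le r,\end{cases}\qquad b=\mu_r-\lambda.\tag{10}$$
Then $\mu_H\le HA-(H-K)^+\Delta$ for $H\le r$, with equality for $H\le K$.

**Definition.** A set $B$ of $m$ further items, with integer weights $a_j$ and coefficients $\alpha_j$, is a *block* if the following hold for some integer $h$.

- **(B1)** $m,h\ge1000$ and $n\Delta\ge10mhA$.
- **(B2)** For $j\in B$, both $\alpha_j$ and $a_j/A$ lie in $[0.99h,h]$, and $\alpha_j\le a_j/(A-2\Delta)$.
- **(B3)** For nonempty $S\subseteq B$ and $H=\lceil\alpha(S)\rceil$, we have $a(S)>HA-(H-K)^+\Delta-\lambda$.

Given a block, let $J=B\cup\{0\}$, where
$$a_0=b-10h(A-2\Delta),\qquad\alpha_0=r-1-10h.$$

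**Lemma 5** *The vector $\alpha$ is a lifting, and $\alpha_0=f(a_0)$. Let $0\le t\le2$ and $0\le E\le m$. Any values $x_j\in[1/4,1/2]$, $j\in B$, extend to a point $x\in P$ such that*

**i** *$x$ violates (1) by $E$;*

**ii** *$x$ satisfies (2) for every $t$-valid $g$ with $\sum_{j\in B}(\alpha_j-g(a_j))x_j\ge E$;*

**iii** *$x$ satisfies every $t$-cut of every minimal cover other than $C$.*

**Proof.** Put $T=mh$. By (B1), $n\ge1000T$, and so $b\ge980TA$.

*1. The vector $\alpha$ is a lifting.* For $S\subseteq B$ we have $\alpha(S)\le T<r$, and (B3) gives $f(a(S))\ge\alpha(S)$. This covers the points of $X$ with $x_0=0$. If $x_0=1$, the remaining capacity is $10h(A-2\Delta)$. Every other item has coefficient at most $a_j/(A-2\Delta)$, so the other items contribute at most $10h$. Finally, $a_0=\mu_{r-10h}-\lambda$, so $f(a_0)=\alpha_0$.

*2. The point $x$.* Let
$$D=\sum_{j\in B}\alpha_jx_j-E-(10h-1)/2.$$
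Then $0.24T\le D\le0.5T$. Put $x_0=1/2$, put $x_j=0.55$ for the last $n$ cover items, and put
$$x_j=\frac12-\frac{0.05n+D}{r-n}\in[0.44,0.5]$$
for the other cover items. Thus $x(C)=r/2-D$, which gives **i**. Since $g(a_0)\le\alpha_0+t$, statement **ii** follows.

The cover items use capacity at most
$$\mu_r/2+0.05n(A-2\Delta)-0.05n(A-\Delta)\le(b+\lambda)/2-TA/2.$$
The block uses at most $TA/2$, and item 0 uses at most $(b-\lambda)/2$. Hence $x\in P$.

*3. Other covers.* Let $C'\ne C$ be a minimal cover with largest weight $w$, excess $\lambda'=a(C')-b$, and lifting function $f'$. Let $g$ be $t$-valid for $C'$. The excess is at most the smallest weight in $C'$, and $f'=0$ on $[0,w-\lambda']$. Therefore, for a positive integer $k$,
$$g(z)\le t/k\quad\text{whenever }kz\le w-\lambda'.\tag{11}$$

Case 1: $0\in C'$.

The other members of $C'$ weigh at most $hA$ each and more than $9.8hA$ in total. So $|C'|\ge11$ and $w-\lambda'\ge b-11hA\ge b/2+hA$. For $j\notin C'$, use (11) with $k=\lceil b/(2a_j)\rceil$ to get $g(a_j)\le2ta_j/b$. Since $x\in P$, the left side of the cut is at most $0.55|C'|+2t\le|C'|-1+t$.

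Case 2: $0\notin C'$.

The cover $C'$ meets $B$ because $C'\ne C$, and it meets $C$ because $a(B)<b$. Thus $w\ge0.99hA$ and $\lambda'\le A$. By (11), $g(a_j)\le0.01$ for $j\in C\setminus C'$. Also $a(C\setminus C')<a(B)+\lambda\le(T+1)A$, so $|C\setminus C'|\le1.03T$.

If $j\in B\setminus C'$ and $l=f'(a_j)\ge1$, then
$$hA\ge a_j>0.99hA+0.98(l-1)A-A.$$
It follows that $g(a_j)\le f'(a_j)+2\le0.02h$ for all $j\in B\setminus C'$. These items contribute at most $0.01T$ to the cut.

Finally, $g(a_0)\le|C'|-1+t$ and $x(C')\le|C'|/2-D+0.06|C\setminus C'|$. The left side of the cut is therefore at most
$$\frac{|C'|}2-0.24T+0.07(1.03T)+0.01T+\frac{|C'|-1+t}2<|C'|-1+t.\quad\square$$

### 5.2 Adaptive lifting

The next block has many patterns that violate $\alpha u\le f(au)$, although no set does. As in Behrend's [1946] construction of sets without arithmetic progressions, strict convexity separates a repeated item from a pair of distinct items.

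**Theorem 6** *Let $n=\lfloor r/2\rfloor$ and suppose $k=\lfloor\sqrt n/1000\rfloor\ge500$. There is a knapsack with a minimal cover of size $r$ for which all lifting orders give the same facet (1), with $\alpha_j=f(a_j)$ for all $j\in J$. For each $0\le t<1$, some $x\in P$ satisfies every $t$-cut of every minimal cover and violates this facet by $(1-t)k/4$.*

**Proof.** Use (10) with
$$h=500k,\qquad K=3h-4k,\qquad\lambda=\Delta=8k^2,\qquad A=100\Delta.$$
The block consists of $m=2k$ items $p_i,q_i$, $i=1,\ldots,k$. Their weights are $a_j=\alpha_jA-d_j$, where
$$\alpha_{p_i}=h-i,\quad d_{p_i}=4k^2-i^2,\qquad\alpha_{q_i}=h-4k+2i,\quad d_{q_i}=2i^2.$$
Condition (B1) holds because $n\ge10^6k^2$. Condition (B2) holds because $496k\le\alpha_j\le500k$ and $0<d_j<\lambda/2$. Condition (B3) becomes
$$d(S)<\lambda+\lambda(\alpha(S)-K)^+.\tag{12}$$

Since $d_j<\lambda/2$, inequality (12) holds if $|S|\le2$, and also if $|S|=3$ and $\alpha(S)>K$. It holds if $|S|\ge4$, because then $\alpha(S)-K\ge496k|S|-1496k\ge|S|$.

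It remains to consider $|S|=3$ and $\alpha(S)\le K$. Three items of type $p$ would give $\alpha(S)\ge3h-3k>K$. With at most one item of type $p$, we have $d(S)<4k^2+2k^2+2k^2=\lambda$. Otherwise $S=\{p_i,p_j,q_l\}$ with $i\ne j$, and $\alpha(S)\le K$ means $i+j\ge2l$. Then
$$i^2+j^2>(i+j)^2/2\ge2l^2,$$
so $d(S)=\lambda-i^2-j^2+2l^2<\lambda$. This proves (12).

By Lemma 5, $\alpha$ is a lifting. For $j\in B$ we have $a_j\le\mu_{\alpha_j}\le\mu_{\alpha_j+1}-\lambda$, so $f(a_j)\le\alpha_j$. Hence $\alpha_j=f(a_j)$ for all $j\in J$, and $\alpha$ dominates every lifting. Maximal sequential lifting therefore produces $\alpha$ in every order. Applied to a minimal cover inequality, this procedure yields a facet of $conv(X)$ [Gu, Nemhauser, and Savelsbergh 2000, Corollary 1].

Now repeat an item. We have $2\alpha_{p_i}+\alpha_{q_i}=K$, whereas $2a_{p_i}+a_{q_i}=\mu_K-\lambda$ and $f(\mu_K-\lambda)=K-1$. Every $t$-valid $g$ must therefore satisfy
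$$2\big(\alpha_{p_i}-g(a_{p_i})\big)+\big(\alpha_{q_i}-g(a_{q_i})\big)\ge1-t,\qquad i=1,\ldots,k.$$
Apply Lemma 5 with $x_{p_i}=1/2$, $x_{q_i}=1/4$, and $E=(1-t)k/4$. $\square$

### 5.3 Oblivious lifting

For the last bound, we find several weights, each of which admits a large coefficient on many copies. No single function can provide all of these coefficients.

**Theorem 7** *Let $0\le t<h_\infty$. There is a $c_t>0$ such that, for every sufficiently large $r$, some minimal cover $a_1,\ldots,a_r$ with capacity $b$ has the following property. For each $t$-valid $g$, one can add items so that some $x\in P$ violates an inequality (1) by at least $c_tr$, while satisfying the $t$-cut of $g$ and every $t$-cut of every other minimal cover.*

**Proof.** Choose an integer $l\ge1$ and then an integer $A\ge\max\{1000,3l+2\}$ so that
$$\eta=\frac1{l+1}\Big(\sum_{i=1}^l\frac1{\pi_i}-t-\frac{3l+2}{A}\Big)>0.$$
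Note that $\eta\le1$. Put $h_0=A$ and $h_i=\lceil K/(\pi_i+1)\rceil+A$ for $i=1,\ldots,l$. Since $\sum_{i=1}^l1/(\pi_i+1)=1-1/\pi_{l+1}<1$, we can fix $K$ so large that
$$M=1+\sum_{i=0}^lh_i<K.$$
These numbers depend only on $t$. Use the cover (10) with $\Delta=1$ and $\lambda=A-2$, and define
$$w_0=(h_0+1)A-3l,\qquad\beta_0=(w_0-2)/A,$$
$$w_i=h_iA+3,\qquad\beta_i=h_i+1/\pi_i,\qquad i=1,\ldots,l.$$

We have $\sum_{i=0}^lw_i=MA=\mu_M$ and $f(\mu_M)\le M$. Thus $\sum_{i=0}^lg(w_i)\le M+t$. On the other hand, $\sum_{i=0}^l\beta_i=M+t+(l+1)\eta$. So $g(w_i)\le\beta_i-\eta$ for some $i$, which we now fix.

Let $B$ consist of $m=\lfloor n/(10KA)\rfloor$ items of weight $w_i$ and coefficient $\beta_i$. We show that $B$ is a block with $h=h_i+1\le K$. Condition (B1) holds for large $r$. Both $\beta_i$ and $w_i/A$ lie in $[h-1,h]$. Since $h_i\ge A$, we also have $w_i/(A-2)\ge h_i+2$. This gives (B2).

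For a set of $s\ge1$ items, let $H=\lceil s\beta_i\rceil$. Condition (B3) reads
$$sw_i>(H-1)A+2-(H-K)^+.\tag{13}$$

Case 1: $i=0$. Then $(H-1)A<s(w_0-2)\le sw_0-2$.

Case 2: $i\ge1$ and $s\le\pi_i$. Then $H=sh_i+1$, so $sw_i=(H-1)A+3s$.

Case 3: $i\ge1$ and $s\ge\pi_i+1$. Then $H-K\ge sh_i-K\ge sA$ and $H\le sh_i+s$. So the right side of (13) is at most $sh_iA-A+2<sw_i$.

Thus (13) always holds. Lemma 5, with $x_j=1/2$ on $B$ and $E=\eta m/2$, gives the required point. Since $m$ grows linearly with $r$, the theorem follows. $\square$
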